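\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\kloc}{\kappa_{\mathrm{loc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{Multi-Party Purity Distillation with Bounded Communication: A Regularized Capacity Formula and Failure of the Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
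\maketitle

\begin{abstract}
Several senders and one receiver share many copies of a finite-dimensional quantum state and wish to distill local pure states. They may use local unitaries, borrowed pure ancillas that are charged against the yield, and a rate-limited dephasing channel from each sender to the receiver. Earlier work gave inner bounds for two senders. We determine the achievable region for any number of senders. The optimal yield is the sum of the local purities plus a regularized total correlation among the senders' measurement outcomes and the receiver's system. For each pair of measurements, the single-letter term exceeds the unstructured-coding bound of Atif and Pradhan by at least the mutual information between the two outcomes. The formula is single-letter for pure tripartite qubit stabilizer states and for independent classical senders, while for a state of three classical bits no finite level attains it. Finally, we show that the strong converse fails: for every $\epsilon\in(0,1)$ there is a tripartite state from which protocols with error $\epsilon$ distill at a strictly higher rate than protocols with vanishing error.
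\end{abstract}

\section{Introduction}
Resetting a qubit costs work, and a qubit in a known pure state can be spent to extract work. It is therefore natural to ask how many pure qubits can be recovered from a noisy source. When the source is divided among distant parties, part of its purity is stored in correlations, and the answer depends on how much the parties may communicate.

This question was raised by Oppenheim \emph{et al.}~\cite{OHHH}. A single party holding many copies of $\rho^A$ obtains $\log\dim A-S(\rho^A)$ pure qubits per copy~\cite{HHO}. Devetak~\cite{Dev} solved the two-party problem with borrowed ancillas and unlimited one-way communication, and Krovi and Devetak~\cite{KD} gave a regularized formula for a link of bounded rate. One-shot versions of the two-party problem are treated in~\cite{CNB,BCJNS}.

Atif and Pradhan~\cite{AP} introduced the three-party problem, in which Alice and Bob send rate-limited messages to Charlie. Their main theorem is a single-letter inner bound with two branches, one based on random binning and one on algebraic codes. Bernard and Padakandla~\cite{BP} recently obtained a one-shot inner bound, and report that its asymptotic form can be strictly larger than that of~\cite{AP}. Both works concern achievability. To our knowledge, no matching converse has been given for more than one sender.

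We determine the achievable region for every finite-dimensional state and any number of senders (Theorem~\ref{thm:main}). The purity gained through communication is a regularized total correlation. For two senders with outcomes $U$ and $V$, the total correlation is $I(UV;C)+I(U;V)$. Correlation between the senders is thus a source of purity, whereas in the random-binning branch of~\cite{AP} it only serves to trade purity for communication. Proposition~\ref{prop:compare} compares the formula with both branches, and Propositions~\ref{prop:single} and~\ref{prop:multi} evaluate it for three families of states. We have not compared our single-letter term with the bound of~\cite{BP} and claim no priority for that term alone. By our converse, every inner bound lies inside the region of Theorem~\ref{thm:main}.

We then ask whether the converse extends to a fixed nonzero error. Strong converses have recently been proved for regularized capacities of quantum channels~\cite{CT,BT}, so one might expect the same here. Theorem~\ref{thm:strong} shows that with two senders there is no error level, however small, at which the formula remains an upper bound for all states.

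Each theorem has one main difficulty. For the first, Atif and Pradhan note that Winter's measurement compression theorem~\cite{Win} is hard to use as a black box, because it needs common randomness and does not control the measured system. We apply it to an entropic quantity before any protocol is built. The random seeds can then be fixed by averaging, as in~\cite{KD}, and the resulting measurements are repeated independently. Charlie compresses the messages jointly with his own system, which recovers $I(U;V)$ without binning or decoding.

For the second theorem, we must bound a regularized quantity sharply enough to beat it. We encode in a state a game of Regev~\cite{Reg}, based on work of Junge and Palazuelos~\cite{JP}, in which maximally entangled states perform poorly. Games have been embedded in multiple-access channels before~\cite{LALS}; our embedding uses mutually unbiased bases, as in information locking~\cite{DHLST}. The senders share only maximal entanglement, and diluting it into other pure states requires communication~\cite{HW,HL}. They can, however, imitate many copies of partially entangled states up to one unknown phase, by the decomposition used in entanglement concentration~\cite{BBPS}. We arrange that most values of this phase beat every maximally entangled strategy.

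\section{Preliminaries}
\noindent\textbf{Notation:} All Hilbert spaces are finite-dimensional, all POVMs have finitely many outcomes, and $\log$ has base two. We write $S$ for both von Neumann and Shannon entropy, $h$ for binary entropy, and $x^+=\max\{x,0\}$. We put $\kappa(\rho^A)=\log\dim A-S(\rho^A)$, and $\Phi_N$ denotes a maximally entangled state of Schmidt rank $N$. The total correlation of systems $Y_1,\dots,Y_m$ is $\sum_iS(Y_i)-S(Y_1\cdots Y_m)$. It is a relative entropy to the product of the marginals, so local channels do not increase it. Standard entropy inequalities can be found in~\cite{Wilde}.

We use measurement compression in the following form.

\begin{lemma}[Winter~\cite{Win}; see {\cite[Lemma 2]{KD}}]\label{lem:winter}
Let $\Psi^{AE}$ be pure, let $U\in\mathcal U$ be the outcome of a POVM on $A$, and let $\eta>0$. For all large $\ell$ there are a finite random seed $s$, POVMs on $A^\ell$ indexed by $s$ whose outcome $M$ takes at most $2^{\ell(I(U;E)+\eta)}$ values, and a function $\tilde U=f(M,s)\in\mathcal U^\ell$, such that on input $\Psi^{\otimes\ell}$ the state of $\tilde UE^\ell$ is within $\eta$ in trace norm of $\ell$ copies of the state of $UE$.
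\end{lemma}

\section{Distributed Purity Distillation}
Let $\rho$ be a state of $A_1\cdots A_kC$, where $k\ge1$. Sender $i$ holds $A_i$ and Charlie holds $C$. Fix a purification with reference $R$, and let $E_i$ consist of all systems other than $A_i$, including $R$. Put
\[
d_i=\dim A_i,\qquad D=\dim(A_1\cdots A_kC),\qquad \kloc=\sum_{i=1}^k\kappa(\rho^{A_i})+\kappa(\rho^C).
\]
For $k=2$ we call the senders Alice and Bob and their systems $A$ and $B$. The following model is then that of~\cite{AP}.

\begin{definition}
An $n$-copy protocol consists of
\begin{enumerate}
\item for each sender, a unitary $A_i^n\otimes A_{i,c}\to A_{i,p}\otimes X_i\otimes A_{i,g}$, with $\dim X_i=\Theta_i$;
\item complete dephasing of each $X_i$ in a fixed basis, and its delivery to Charlie;
\item a unitary $C^n\otimes C_c\otimes X_1\cdots X_k\to C_p\otimes C_g$.
\end{enumerate}
The catalysts (subscript $c$) have arbitrary finite dimensions and start in $\ket0$. The \emph{yield} is the sum of the log-dimensions of the outputs (subscript $p$) minus that of the catalysts. The \emph{error} is $1-\bra0\xi\ket0$, where $\xi$ is the joint final state of the outputs and $\ket0$ is the product of their zero states.
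\end{definition}

Write $g_i=\dim A_{i,g}$ and $g_0=\dim C_g$ for the garbage dimensions. Counting dimensions gives
\begin{equation}\label{eq:count}
\text{yield}=n\log D-\sum_{i=0}^k\log g_i .
\end{equation}

\begin{definition}
Let $\bR=(R_1,\dots,R_k)\in[0,\infty)^k$ and $\epsilon\in(0,1)$. The tuple $(P,\bR)$ is \emph{$\epsilon$-achievable} if, for every $\delta>0$ and all large $n$, some $n$-copy protocol has error at most $\epsilon$, yield at least $n(P-\delta)$, and $\log\Theta_i\le n(R_i+\delta)$ for all $i$. It is \emph{achievable} if it is $\epsilon$-achievable for every $\epsilon$. The largest such values of $P$ are denoted by $\kappa^\epsilon_\to(\rho,\bR)$ and $\kappa_\to(\rho,\bR)$, respectively.
\end{definition}

A protocol with error $\epsilon$ has $2\epsilon\le\|\xi-\proj0\|_1\le2\sqrt\epsilon$, so the trace-norm criterion of~\cite{AP} defines the same achievable region.

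\begin{definition}
A \emph{product measurement} $\bL$ consists of one POVM on each $A_i$, with outcome $U_i$. Define
\[
I_i(\bL)=I(U_i;E_i),\qquad T(\bL)=\sum_{i=1}^kS(U_i)+S(C)-S(U_1\cdots U_kC),
\]
where only $A_i$ is measured in evaluating $I_i$. Let
\[
G_1(\rho,\bR)=\sup\Big\{\sum_qp_qT(\bL_q)\ :\ \sum_qp_qI_i(\bL_q)\le R_i\text{ for all }i\Big\},
\]
where the supremum is over finite mixtures $(p_q,\bL_q)$ of product measurements. Finally, let
\[
G_n(\rho,\bR)=\frac1nG_1(\rho^{\otimes n},n\bR),\qquad G(\rho,\bR)=\sup_nG_n(\rho,\bR).
\]
\end{definition}

For two classical senders and trivial $C$, this is the multi-letter expression that arises in information-theoretic biclustering~\cite{PPM}.

\begin{lemma}\label{lem:G}
Each $G_n$ is concave in $\bR$, the supremum defining it is attained, and $G=\lim_nG_n$. Moreover,
\begin{equation}\label{eq:lip}
G_n(\rho,\bR)\ge G_n(\rho,\bR')-\sum_i(R_i'-R_i)^+,
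\end{equation}
and the same inequality holds for $G$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge1$ and every finite-dimensional state $\rho^{A_1\cdots A_kC}$, the tuple $(P,\bR)$ is achievable if and only if
\[
P\le\kloc+G(\rho,\bR).
\]
Furthermore, $\kappa^\epsilon_\to(\rho,\bR)\le\kloc+G(\rho,\bR)+\epsilon\big(\log D+\sum_iR_i\big)$ for every $\epsilon\in(0,1)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

The next theorem shows that the last bound would be false without a term depending on $\epsilon$.

\begin{theorem}\label{thm:strong}
For every $\epsilon\in(0,1)$ and $\gamma>0$ there are a finite-dimensional state $\rho^{ABC}$ and a pair of rates $\bR$ such that
\[
\kappa^\epsilon_\to(\rho,\bR)\ \ge\ \gamma+\sup_{\bR'}\kappa_\to(\rho,\bR').
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:strong}.
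\end{proof}

\begin{corollary}\label{cor:single}
Let $U$ and $V$ be the outcomes of POVMs on $A$ and $B$, and put $I_1=I(U;RBC)$ and $I_2=I(V;RAC)$. For $R_1,R_2\ge0$, the triple $(P,R_1,R_2)$ is achievable whenever
\[
P\le\kloc+I(UV;C)+I(U;V)-(I_1-R_1)^+-(I_2-R_2)^+ .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:lip} with $\bR'=(I_1,I_2)$, the right side is at most $\kloc+G_1(\rho,\bR)$. Apply Theorem~\ref{thm:main}.
\end{proof}

We now compare with~\cite[Theorem 1]{AP}, absorbing its maps on the outcomes into the POVMs. For $b\in[0,1]$, its random-binning branch gives $P=\kloc+I(UV;C)-bI(U;V)$ at rates satisfying
\begin{equation}\label{eq:pair}
R_i\ge I_i-bI(U;V)\quad(i=1,2),\qquad R_1+R_2\ge I_1+I_2-bI(U;V).
\end{equation}
In its algebraic branch, $U$ and $V$ lie in a prime field and $W=U+V$. Using $S(W|V)=S(U|V)$ and $S(W|U)=S(V|U)$, the rate conditions reduce to
\begin{equation}\label{eq:sum}
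R_1\ge I_1+b\big(S(W)-S(U)\big),\qquad R_2\ge I_2+b\big(S(W)-S(V)\big),
\end{equation}
and the stated yield is $\kloc+I(W;C)+b\zeta$, where $\zeta=2S(W)-S(U)-S(V)$.

\begin{proposition}\label{prop:compare}
At rates satisfying \eqref{eq:pair}, $G_1\ge I(UV;C)+(1-b)I(U;V)$. At rates satisfying \eqref{eq:sum}, $G_1\ge I(W;C)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\begin{remark}
Thus $G_1$ improves the first branch by at least $I(U;V)$, and contains the second whenever $b\zeta\le0$, without algebraic codes. When $b\zeta>0$, the statement printed in the March 2022 version of~\cite{AP} does not hold in general. For example, let $U$ be uniform on $\FF_p$ and independent of the state, and let $V=0$ and $b=1$. The stated yield is $\kloc+\log p$, which contradicts \eqref{eq:count} for $p>D$.
\end{remark}

\begin{proposition}\label{prop:single}
We have $G=G_1$ in the following two cases.
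\begin{enumerate}
\item $\rho^{ABC}$ is a tensor product of $\sum_x\sqrt{p_x}\ket{xxx}$ and pure states shared by the three pairs, with entanglement entropies $e_{AB},e_{AC},e_{BC}$. With $a_1=S(p)+e_{AC}$ and $a_2=S(p)+e_{BC}$,
\[
G=\min\{R_1,a_1\}+\min\{R_2,a_2\}+\min\{(R_1-a_1)^+,(R_2-a_2)^+,e_{AB}\}.
\]
\item The senders are classical and independent: $\rho=\sum_{\mathbf x}p_1(x_1)\cdots p_k(x_k)\proj{\mathbf x}\otimes\rho^C_{\mathbf x}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

Up to local unitaries, the first case includes every pure tripartite qubit stabilizer state~\cite{BFG}. For the GHZ state at $R_1=R_2=1$, the optimal yield is two qubits per copy. The terms $I(UV;C)$ and $I(W;C)$ are at most one per copy, even after regularization.

In general the regularization cannot be truncated. The following example uses a source common to both encoders, a device from distributed rate-distortion theory~\cite{WKA}. Write $p*x=p(1-x)+(1-p)x$, and let $h^{-1}$ take values in $[0,1/2]$.

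\begin{proposition}\label{prop:multi}
Let Alice and Bob hold the same uniform classical bit, and let Charlie hold a copy flipped with probability $p\in(0,1/2)$. For $R_1=R_2=r\in(0,1)$,
\[
G=r+1-h\big(p*h^{-1}(1-r)\big),\qquad\text{and}\qquad G_n<G\ \text{ for every }n.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Both directions rest on one identity. For a product measurement, define
\[
J(\bL)=T(\bL)-\sum_iS(U_i|E_i).
\]
The outcomes are classical, so $J\le T$. Since $S(E_i)=S(A_i)$, expanding the entropies gives
\begin{equation}\label{eq:identity}
\log D-\sum_iS(E_i|U_i)-S(U_1\cdots U_kC)=\kloc+J(\bL).
\end{equation}
We first replace a given measurement by one with few outcomes whose value of $J$ is nearly the original $T$. We then construct a protocol whose garbage rates are the entropies on the left of \eqref{eq:identity}. The converse shows that every protocol leaves about this much garbage.

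\subsection{Approximation of the Measurements}
\begin{lemma}\label{lem:sharp}
For every product measurement $\bL$ on $\rho$ and every $\delta>0$, there are an integer $\ell$ and a product measurement $\bL'$ on $\rho^{\otimes\ell}$ such that sender $i$ has at most $2^{\ell(I_i(\bL)+\delta)}$ outcomes and $J(\bL')\ge\ell(T(\bL)-\delta)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:winter} to each sender with common $\eta$ and $\ell$ and independent seeds $s_i$. Let $\bL^{\mathbf s}$ be the product measurement selected by $\mathbf s=(s_1,\dots,s_k)$, with outcomes $M_i$, and let $\tilde U_i=f_i(M_i,s_i)$.

The measurements of the senders other than $i$ act on $E_i^\ell$. Replacing the measurements one at a time therefore shows that $\tilde U_1\cdots\tilde U_kC^\ell$ is within $k\eta$ of $\ell$ copies of $U_1\cdots U_kC$. By Fannes' inequality, its total correlation is at least $\ell(T(\bL)-\eta')$, and $I(\tilde U_i;E_i^\ell)\ge\ell(I_i(\bL)-\eta')$. Here $\eta'\to0$ as $\eta\to0$, uniformly in $\ell$.

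The seeds are independent of each other and of the state. Hence
\[
\EE_{\mathbf s}T(\bL^{\mathbf s})=\sum_iS(M_is_i)+S(C^\ell)-S(M_1s_1\cdots M_ks_kC^\ell)\ge\ell(T(\bL)-\eta'),
\]
by data processing under the maps $f_i$. Likewise,
\[
S(M_i|E_i^\ell s_i)=S(M_i|s_i)-I(M_is_i;E_i^\ell)\le\ell(\eta+\eta').
\]
Thus $\EE_{\mathbf s}J(\bL^{\mathbf s})\ge\ell\big(T(\bL)-\eta'-k(\eta+\eta')\big)$. Take $\eta$ small and fix a value of $\mathbf s$ that attains at least the mean.
\end{proof}

\subsection{Actions of the Senders and Charlie}
The next lemma constructs the unitaries from operators of low rank. It is also used in Section~\ref{sec:strong}.

\begin{lemma}\label{lem:unitary}
For each $i$, let $\Gamma^i_1,\dots,\Gamma^i_{\Theta_i}$ be positive semidefinite operators on $A_i^n$, each of rank at most $g_i$, with $\sum_m\Gamma^i_m\le I$. For $\mathbf m=(m_1,\dots,m_k)$, let $Q_{\mathbf m}$ be projectors on $C^n$ with $\sum_{\mathbf m}\rank Q_{\mathbf m}\le g_0$. Then there is a protocol with message dimensions $\Theta_i$, garbage dimensions $g_0,\dots,g_k$, and error
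\begin{equation}\label{eq:error}
1-\sum_{\mathbf m}\Tr\big[(\Gamma^1_{m_1}\otimes\cdots\otimes\Gamma^k_{m_k}\otimes Q_{\mathbf m})\rho^{\otimes n}\big].
\end{equation}
\end{lemma}
\begin{proof}
For sender $i$, write $\Gamma^i_m=Y_m^\dagger Y_m$ with $Y_m:A_i^n\to A_{i,g}$. Take $\dim A_{i,p}=2d_i^n$, and choose an isometry $Y_\perp$ from $A_i^n$ into the subspace of $A_{i,p}X_iA_{i,g}$ in which $A_{i,p}$ is orthogonal to $\ket0$. Then
\[
\sum_m\ket0^{A_{i,p}}\otimes\ket m^{X_i}\otimes Y_m+Y_\perp\Big(I-\sum_m\Gamma^i_m\Big)^{1/2}
\]
is an isometry. It extends to a unitary on adjoining a catalyst of dimension $2\Theta_ig_i$. The event that the output is $\ket0$ and the dephased message is $m$ has POVM element $\Gamma^i_m$.

Charlie applies the same construction, with a trivial message, to the single operator $Q=\sum_{\mathbf m}\proj{\mathbf m}\otimes Q_{\mathbf m}$ on $X_1\cdots X_kC^n$. The probability that all outputs are $\ket0$ is then the sum in \eqref{eq:error}.
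\end{proof}

\subsection{Analysis of the Error and the Yield}
\textbf{Step 1: Repeating a fixed measurement.} Let $\bL=(\{\Lambda^i_u\}_{u\in\mathcal U_i})_i$ be a product measurement. We show that $P=\kloc+J(\bL)$ is achievable at rates $R_i=\log|\mathcal U_i|$.

Fix $\delta>0$. Write $\sqrt{\Lambda^i_u}\rho^{A_i}\sqrt{\Lambda^i_u}=p^i_u\tau^i_u$, with $\tau^i_u$ a state. The corresponding post-measurement state of $A_iE_i$ is pure, so $\sum_up^i_uS(\tau^i_u)=S(E_i|U_i)$. For $m\in\mathcal U_i^n$, let $\Lambda^i_m$ and $\tau^i_m$ denote the tensor products. Let $\Pi^i_m$ be the spectral projector of $\tau^i_m$ for eigenvalues at least $2^{-n(S(E_i|U_i)+\delta)}$, and set
\[
\Gamma^i_m=\sqrt{\Lambda^i_m}\,\Pi^i_m\sqrt{\Lambda^i_m}\le\Lambda^i_m .
\]
These operators have rank at most $2^{n(S(E_i|U_i)+\delta)}$. By the law of large numbers,
\[
\epsilon_i:=1-\sum_m\Tr[\Gamma^i_m(\rho^{A_i})^{\otimes n}]\to0 .
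\]

Let $\sigma$ be the state of $U_1\cdots U_kC$, and let $Q$ be the spectral projector of $\sigma^{\otimes n}$ for eigenvalues at least $2^{-n(S(\sigma)+\delta)}$. It is block diagonal in the messages and has rank at most $2^{n(S(\sigma)+\delta)}$. Also $\epsilon_0:=1-\Tr Q\sigma^{\otimes n}\to0$. Telescoping gives
\[
\bigotimes_i\Lambda^i_{m_i}-\bigotimes_i\Gamma^i_{m_i}\le\sum_i(\Lambda^i_{m_i}-\Gamma^i_{m_i})\otimes\bigotimes_{j\ne i}\Lambda^j_{m_j}.
\]
Hence \eqref{eq:error} is at most $\sum_{i=0}^k\epsilon_i\to0$. By \eqref{eq:count} and \eqref{eq:identity}, the yield is at least $n(\kloc+J(\bL)-(k+1)\delta)$.

\textbf{Step 2: Blocking and time sharing.} Apply Step~1 to $\rho^{\otimes\ell}$ and the measurement $\bL'$ of Lemma~\ref{lem:sharp}. Since $\delta$ is arbitrary, $\kloc+T(\bL)$ is achievable at rates $I_i(\bL)$. For a mixture $(p_q,\bL_q)$, run the protocol for $\bL_q$ on a fraction $p_q$ of the copies. The total error is at most the sum of the errors, and the bounded number of copies left over by rounding are treated as garbage. This achieves $\kloc+G_1$. The same argument for $\rho^{\otimes m}$ achieves $\kloc+G_m$ for every $m$, and hence $\kloc+G$.

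\subsection{Converse}
Consider an $n$-copy protocol with error at most $\epsilon$ and $\log\Theta_i\le n(R_i+\delta)$. The dephased messages $M_i$ are the outcomes of a product measurement $\bL$ on $\rho^{\otimes n}$, and $I_i(\bL)\le\log\Theta_i$. By \eqref{eq:lip},
\begin{equation}\label{eq:JG}
J(\bL)\le T(\bL)\le n\big(G(\rho,\bR)+k\delta\big).
\end{equation}
The catalysts may be arbitrarily large, so we need entropy bounds that do not involve their dimensions.

Let only sender $i$ act, and test whether $A_{i,p}$ is in the state $\ket0$. The test fails with probability at most $\epsilon$. Given $M_i$ and success, $A_{i,g}E_i^n$ is pure, so $E_i^n$ has entropy at most $\log g_i$. Given $M_i$ and failure, $E_i^n$ remains in the support of its initial marginal, which has dimension at most $d_i^n$. Conditioning on the test result lowers the entropy by at most one bit. Therefore
\begin{equation}\label{eq:sender}
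S(E_i^n|M_i)\le1+\log g_i+\epsilon n\log d_i .
\end{equation}

Let $U_C$ be Charlie's unitary. The contraction $Y=\bra0^{C_p}U_C\ket0^{C_c}$ maps into $C_g$. The support projector of $Y^\dagger Y$ thus has rank at most $g_0$, and has probability at least $1-\epsilon$ in the state of $M_1\cdots M_kC^n$. Pinching with this projector does not decrease entropy, so
\begin{equation}\label{eq:receiver}
S(M_1\cdots M_kC^n)\le1+\log g_0+\epsilon\Big(n\log\dim C+\sum_i\log\Theta_i\Big).
\end{equation}
Insert \eqref{eq:sender} and \eqref{eq:receiver} in \eqref{eq:count}, and use \eqref{eq:identity} for $\rho^{\otimes n}$. This gives
\[
\text{yield}\le n\kloc+J(\bL)+k+1+\epsilon n\Big(\log D+\sum_iR_i+k\delta\Big).
\]
Apply \eqref{eq:JG}, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. We obtain the bound on $\kappa_\to^\epsilon$, and letting $\epsilon\to0$ finishes the proof.\hfill$\square$

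\section{Proof of Theorem~\ref{thm:strong}}\label{sec:strong}
We describe a game and then a state in which a win is worth purity proportional to a large parameter $L$. Protocols with vanishing error are limited by the best winning probability with maximally entangled states. Protocols with error $\epsilon$ attain a larger winning probability.

\subsection{The Game}
Let $d\ge2$ be a power of two and put $K=2d$. The rows of the $d\times d$ Sylvester--Hadamard matrix and their negatives form a subgroup of $\{\pm1\}^d$ of order $K$, under entrywise multiplication. Let $[v]$ denote the coset of $v$. Two players receive independent uniform cosets, and each answers with an element of the coset received. The answers $v,w$ win with probability
\[
\lambda(v,w)=\frac12+\frac1{2d}\sum_{a=1}^dv_aw_a .
\]
This is the game of~\cite[Section 3]{Reg}, with the negatives added to the subgroup.

A \emph{strategy} consists of a bipartite state $\chi$ and local operators $N_v,N'_w\ge0$ whose sums over each coset are at most $I$. Its value is
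\begin{equation}\label{eq:value}
\omega=K^2\,\EE_{v,w}\big[\lambda(v,w)\Tr\chi(N_v\otimes N_w')\big],
\end{equation}
where $v,w$ are independent and uniform on $\{\pm1\}^d$. If all the coset sums equal $I$, then
\begin{equation}\label{eq:fourier}
\omega=\frac12+\frac1{2d}\sum_{a=1}^d\Tr\chi(\hat N_a\otimes\hat N_a'),\qquad \hat N_a=K\,\EE_v[v_aN_v],\quad \hat N'_a=K\,\EE_w[w_aN'_w].
\end{equation}

\begin{lemma}[after Regev~\cite{Reg}]\label{lem:regev}
If $\chi$ is maximally entangled, of any dimension, then $\omega\le\omega_0:=\frac12+\frac{\ln K}{d}$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:regev} gives Regev's argument for this version of the game.
\end{proof}

\begin{lemma}\label{lem:phase}
For every $\epsilon\in(0,1)$ there are a power of two $d\ge2$, a POVM $\{N_v\}_{v\in x}$ on $\CC^{d+1}$ for each coset $x$, and states $\chi_\theta$ on $\CC^{d+1}\otimes\CC^{d+1}$, $\theta\in[-\pi,\pi]$, such that
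\begin{enumerate}
\item if $|\theta|\ge\pi\epsilon/2$, the strategy $(\chi_\theta,N,N)$ has value at least $\omega_0+1/d$;
\item for every $n$, the state $\Omega_n=\frac1{2\pi}\int_{-\pi}^{\pi}\chi_\theta^{\otimes n}\,d\theta$ is a mixture of pure states, each maximally entangled on its local supports.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $\ell\ge8/\epsilon^2$. Choose a power of two $r$ so large that $(\sqrt r-1)/8\ge\ln(2r^\ell)+1$, and put $d=r^\ell$. Define
\[
N_v=\frac1K\proj{\phi_v},\qquad\ket{\phi_v}=\ket0+\sum_{a=1}^dv_a\ket a .
\]
On each coset, $v_a$ and $v_av_bv_c$ average to zero by symmetry under negation. By orthogonality of the Hadamard columns, $v_av_b$ averages to $\delta_{ab}$. Hence $\sum_{v\in x}N_v=I$ and $\hat N_a=\ket0\bra a+\ket a\bra0$.

For $1\le j<\ell$, let
\[
\ket{\psi_{j,\theta}}=\frac1{\sqrt2}\ket{00}-\frac{e^{\mathrm ij\theta}}{\sqrt{2r^j}}\sum_{a=1}^{r^j}\ket{aa}.
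\]
Apart from the phase, these are states of the form used in~\cite{JP,Reg}. By \eqref{eq:fourier}, $\psi_{j,\theta}$ has value $\frac12-r^{j/2}\cos(j\theta)/(2d)$. Put
\[
\chi_\theta=\frac1Z\sum_{j=1}^{\ell-1}\Big(1-\frac j\ell\Big)r^{-j/2}\proj{\psi_{j,\theta}},
\]
where the normalizing constant satisfies $Z\le1/(\sqrt r-1)$. This state has value $\frac12+(1-F(\theta))/(4dZ)$, where
\[
F(\theta)=1+2\sum_{j=1}^{\ell-1}\Big(1-\frac j\ell\Big)\cos j\theta=\frac{\sin^2(\ell\theta/2)}{\ell\sin^2(\theta/2)}\le\frac{\pi^2}{\ell\theta^2}
\]
is the Fej\'er kernel. If $|\theta|\ge\pi\epsilon/2$, then $F(\theta)\le1/2$, and the value is at least $\frac12+(\sqrt r-1)/(8d)\ge\omega_0+1/d$.

For the second claim, $\chi_\theta^{\otimes n}$ is a mixture of the states $\psi_{j_1,\theta}\otimes\cdots\otimes\psi_{j_n,\theta}$, with weights that do not depend on $\theta$. In such a state, each nonzero coefficient of $\ket{a^n}\ket{a^n}$ has the form
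\[
\pm2^{-n/2}r^{-\nu/2}e^{\mathrm i\nu\theta},\qquad\nu=\sum_{m:\,a_m\ne0}j_m .
\]
Averaging over $\theta$ removes the cross terms between different values of $\nu$. For a fixed $\nu$, all coefficients have the same modulus.
\end{proof}

From now on $\epsilon$, $d$ and $K$ are fixed as in Lemma~\ref{lem:phase}. Values are at most one, so $\omega_0\le1$.

\subsection{Construction of the State}
Let $L$ be an integer with $\eta:=K2^{-L/2}\le1$. A space of $3L$ qubits has $2^{3L}+1\ge K$ mutually unbiased bases~\cite{WF}. We may therefore assign to each $v\in\{\pm1\}^d$ an orthonormal basis $\{\ket{b_{v,s}}:s\in\FF_2^{3L}\}$ so that
\[
|\langle b_{v,s}|b_{v',s'}\rangle|=2^{-3L/2}\qquad\text{whenever }v\ne v'\text{ and }[v]=[v'].
\]
Let $\mathcal F$ be the set of surjective linear maps $\FF_2^{6L}\to\FF_2^L$. A uniform element of $\mathcal F$ maps two given distinct inputs to the same value with probability $(2^{5L}-1)/(2^{6L}-1)\le2^{-L}$.

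Draw $v,w\in\{\pm1\}^d$, $s,t\in\FF_2^{3L}$ and $f\in\mathcal F$ uniformly and independently. Given these, draw a bit $z$ that equals one with probability $\lambda(v,w)$, and set $y=z\,f(s,t)$. Then distribute the following systems:
\begin{itemize}
\item to Alice, the classical value $[v]$ and the state $\ket{b_{v,s}}$;
\item to Bob, the classical value $[w]$ and the state $\ket{b_{w,t}}$;
\item to Charlie, the classical value $C=(v,w,f,z,y)$.
\end{itemize}
The state $\rho^{ABC}$ is the resulting mixture, tensored with one copy of $\Phi_K$ shared by Alice and Bob. The marginals of Alice and Bob are maximally mixed, and $\Pr(z=1)=1/2$. Thus
\begin{equation}\label{eq:entropies}
S(A)=S(B)=d+3L,\qquad S(C)\ge2d+\log|\mathcal F|+L/2 .
\end{equation}

\subsection{Upper Bound for Vanishing Error}
We prove that, for all rates $\bR'$,
\begin{equation}\label{eq:upper}
G(\rho,\bR')\le\frac{\omega_0L}{K^2}+2d+2\log K+3 .
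\end{equation}
Fix any product measurement on $\rho^{\otimes n}$, with outcomes $M_1,M_2$. These outcomes and the variables drawn in preparing the $n$ copies have a joint classical distribution.

\textbf{Step 1: Reduction to one copy.} For $1\le j\le n+1$, put
\[
U_j=(M_1,v^{j-1},s^{j-1}),\qquad V_j=(M_2,w^{j-1},t^{j-1}),
\]
where the superscripts refer to the first $j-1$ copies. Let $\Delta_j=I(U_{j+1};V_{j+1})-I(U_j;V_j)$. The variables $U_{n+1}$ and $V_{n+1}$ can be generated from $\Phi_K^{\otimes n}$ by local operations with private randomness. By data processing,
\[
I(M_1;M_2)+\sum_{j=1}^n\Delta_j=I(U_{n+1};V_{n+1})\le2n\log K .
\]
The $C_j$ are independent, and $C^{j-1}$ is generated from $(v^{j-1},s^{j-1},w^{j-1},t^{j-1})$ with independent randomness. Hence
\[
I(M_1M_2;C^n)=\sum_jI(M_1M_2C^{j-1};C_j)\le\sum_jI(U_jV_j;C_j).
\]
Since $T=I(M_1;M_2)+I(M_1M_2;C^n)$, it follows that
\begin{equation}\label{eq:chain}
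T\le2n\log K+\sum_{j=1}^n\big[I(U_jV_j;C_j)-\Delta_j\big].
\end{equation}

\textbf{Step 2: Predicting $y$ requires knowledge of both strings.} Fix $j$ and drop it from the notation. Consider the posterior probabilities of the realized strings,
\[
p=\Pr(s,t\,|\,U,V,v,w),\qquad p_1=\Pr(s\,|\,U,v),\qquad p_2=\Pr(t\,|\,V,w).
\]
Given $(v,w)$, the pair $(f,z)$ is independent of $(U,V,s,t)$. Thus $I(UV;C)\le2d+I(UV;y\,|\,v,w,f,z)$.

For fixed $U,V,v,w,s,t$, the posterior probability of the value $f(s,t)$ has mean at most $p+2^{-L}$ over $f$. By Jensen's inequality, its negative logarithm has mean at least $L-\log(1+2^Lp)$. Since $y$ consists of $L$ bits and vanishes when $z=0$, we obtain
\[
I(UV;C)\le2d+\EE\big[\lambda(v,w)\log(1+2^Lp)\big].
\]
Let $\mathcal E$ be the event that $p_1\ge2^{-L}$ and $p_2\ge2^{-L}$. Pointwise,
\[
\log(1+2^Lp)\le\Big(\log\frac p{p_1p_2}\Big)^++\log(1+2^Lp_1p_2)\le\Big(\log\frac p{p_1p_2}\Big)^++1+L\mathbf 1_{\mathcal E}.
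\]
Moreover,
\[
\EE\log\frac p{p_1p_2}=I(Uvs;Vwt)-I(Uv;Vw)\le\Delta,\qquad
\EE\Big(\log\frac{p_1p_2}p\Big)^+\le\EE\,\frac{p_1p_2}p\le1 .
\]
The positive part of $\log(p/p_1p_2)$ therefore has mean at most $\Delta+1$. As $0\le\lambda\le1$, we conclude that
\begin{equation}\label{eq:onecopy}
I(UV;C)-\Delta\le2d+2+L\,\EE\big[\lambda(v,w)\mathbf 1_{\mathcal E}\big].
\end{equation}

\textbf{Step 3: Extraction of a strategy.} Alice can sample her pairs $(v,s)$ for all copies other than the $j$th and prepare the corresponding registers herself. Given $[v]=x$ in copy $j$, the variable $U$ is therefore the outcome of a POVM $\{\Lambda_{u|x}\}_u$ on two systems: the $3L$ qubits of that copy, and her half of $\Phi_K^{\otimes n}$. The same holds for Bob, with independent sampling.

Let $P_{u,v}$ project onto the span of those $\ket{b_{v,s}}$ with $\Pr(s|u,v)\ge2^{-L}$, and put $P_{u,v}=0$ if $\Pr(u,v)=0$. For fixed $u$ and $x$, at most $K2^L$ such vectors arise as $v$ ranges over $x$. Their pairwise overlaps are at most $2^{-3L/2}$, so their Gram matrix has norm at most $1+\eta$. Hence $\sum_{v\in x}P_{u,v}\le(1+\eta)I$. Define
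\[
\tilde N_v=\frac{2^{-3L}}{1+\eta}\sum_u\Tr_1\big[(P_{u,v}\otimes I)\Lambda_{u|[v]}\big],
\]
where $\Tr_1$ is the trace over the $3L$ qubits. These operators are positive semidefinite, and
\[
\sum_{v\in x}\tilde N_v\le2^{-3L}\sum_u\Tr_1\Lambda_{u|x}=I .
\]
Define $\tilde N'_w$ for Bob in the same way. Since $s$ and $t$ are uniform and independent,
\[
\Pr(\mathcal E\,|\,v,w)=(1+\eta)^2\Tr\Phi_K^{\otimes n}(\tilde N_v\otimes\tilde N'_w).
\]
By \eqref{eq:value} and Lemma~\ref{lem:regev},
\[
L\,\EE\big[\lambda(v,w)\mathbf 1_{\mathcal E}\big]\le\frac{(1+\eta)^2\omega_0L}{K^2}\le\frac{\omega_0L}{K^2}+\frac{3L2^{-L/2}}K\le\frac{\omega_0L}{K^2}+1 .
\]
Together with \eqref{eq:chain} and \eqref{eq:onecopy}, this bounds $T/n$ by the right side of \eqref{eq:upper}. The measurement and $n$ were arbitrary, so \eqref{eq:upper} follows.

\subsection{A Protocol with Error $\epsilon$}
\textbf{Step 1: Action of Alice and Bob.} Suppose for the moment that each copy contains $\chi_\theta$ in place of $\Phi_K$. In each copy, Alice reads $[v]$ and measures her half of $\chi_\theta$ with the POVM of Lemma~\ref{lem:phase}, obtaining $\hat v\in[v]$. She then measures her $3L$ qubits in the basis labelled by $\hat v$, obtaining $\hat s$, and sends $(\hat v,\hat s)$. Bob sends $(\hat w,\hat t)$, obtained in the same way. The rates are $R_1=R_2=d+3L$.

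Call a copy a \emph{hit} if $\hat v=v$, $\hat w=w$ and $z=1$. At a hit, $y=f(\hat s,\hat t)$. By \eqref{eq:value}, the probability of a hit is $K^{-2}$ times the value of the strategy.

\textbf{Step 2: Action of Charlie.} Put
\[
\beta=\frac12-\frac{\omega_0+1/d}{K^2}+\frac1L .
\]
Let $\mathcal Q$ be the set of values of the two messages and $C^n$ satisfying three conditions: $y=0$ in every copy with $z=0$; $y=f(\hat s,\hat t)$ at every hit; and at most $\beta n$ copies have $z=1$ without being hits. This set does not depend on $\theta$. Once all other variables are fixed, $y$ is free in at most $\beta n$ copies. Hence
\begin{equation}\label{eq:Q}
\tfrac1n\log|\mathcal Q|\le2(d+3L)+2d+\log|\mathcal F|+1+\beta L .
\end{equation}
For fixed $\theta$ the copies are independent. If $|\theta|\ge\pi\epsilon/2$, each has $z=1$ without being a hit with probability at most $\beta-1/L$. By Hoeffding's inequality, $\mathcal Q$ then has probability at least $1-e^{-2n/L^2}$. Averaging over $\theta$ shows that, with $\Omega_n$ as the shared state, $\mathcal Q$ has probability at least $1-\epsilon/2-o(1)$.

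\textbf{Step 3: Using the available entanglement.} The probability of $\mathcal Q$ is linear in the shared state. By Lemma~\ref{lem:phase}, it is at least as large for some pure state $\Phi'$ obtained from $\Phi_N$ by local isometries, where $N\le(d+1)^n$.

Alice and Bob actually hold $\Phi_{K^n}$. Each writes the basis index as $aN+b$ with $0\le b<N$, and tests whether $a<\lfloor K^n/N\rfloor$. The two tests agree, and fail with probability at most $N/K^n\le((d+1)/2d)^n\to0$. On success, the $b$ registers are in the state $\Phi_N$, which the senders map locally to $\Phi'$. On failure, they substitute fixed local states. They then proceed as in Step~1.

This defines a product measurement on $\rho^{\otimes n}$ under which $\mathcal Q$ has probability at least $1-\epsilon$ for all large $n$.

\textbf{Step 4: The yield.} Each of Alice's POVM elements is a rank-one projector on her coset registers and her $3Ln$ qubits, tensored with an operator on her half of $\Phi_{K^n}$. Its rank is thus at most $K^n$, and the same holds for Bob. Lemma~\ref{lem:unitary}, with the projector onto $\mathcal Q$, gives a protocol with error at most $\epsilon$ and garbage dimensions $g_1=g_2=K^n$ and $g_0=|\mathcal Q|$. Since $\log D=\kloc+S(A)+S(B)+S(C)$, equations \eqref{eq:count}, \eqref{eq:entropies} and \eqref{eq:Q} give
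\[
\kappa_\to^\epsilon(\rho,\bR)\ge\kloc+\frac{(\omega_0+1/d)L}{K^2}-2\log K-2 .
\]
Comparing with \eqref{eq:upper} through Theorem~\ref{thm:main},
\[
\kappa_\to^\epsilon(\rho,\bR)-\sup_{\bR'}\kappa_\to(\rho,\bR')\ge\frac L{dK^2}-2d-4\log K-5 .
\]
As $d$ and $K$ depend only on $\epsilon$, the right side exceeds $\gamma$ for large $L$.\hfill$\square$

\appendices
\section{Proof of Lemmas}
\subsection{Proof of Lemma~\ref{lem:G}}\label{app:G}
Concavity follows by mixing. Let $U_{-i}$ denote the outcomes other than $U_i$. Then $T$ is the total correlation of these outcomes and $C$, plus $I(U_i;U_{-i}C)$. By data processing, the last term is at most $I_i$. In particular $T\le\sum_iI_i$, so $G_n\le\sum_iR_i$. Both $T$ and $I_i$ are additive under tensor products. Hence $nG_n$ is superadditive, and $G_n\to G$ by Fekete's lemma.

The remaining claims need only be proved for $n=1$. Take a mixture feasible for $\bR'$. If $R_i<R_i'$, replace the POVM of sender $i$ by the trivial one with probability $1-R_i/R_i'$. The mean of $I_i$ becomes at most $R_i$, the other $I_j$ are unchanged, and the mean of $T$ drops by at most $R_i'-R_i$. Doing this for each $i$ proves \eqref{eq:lip}.

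For attainment, fix all POVMs except $\{\Lambda_u\}$ on $A_i$. Each of $I_i$ and $T$ is a constant plus a sum over $u$ of a function of $\Lambda_u$ that is positively homogeneous of degree one. Rescaling $\Lambda_u$ by $c_u\ge0$ therefore preserves completeness, $I_i$ and $T$ if $d_i^2+2$ real linear equations hold. By Carath\'eodory's theorem, some solution has at most $d_i^2+2$ nonzero entries. Apply this to each sender in turn. The set of vectors $(I_1,\dots,I_k,T)$ is then a continuous image of a compact set, so its convex hull is compact.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:regev}}\label{app:regev}
Since $\lambda\ge0$, we may enlarge the operators until all coset sums equal $I$. Let $\chi=\Phi_N$, and let $\tau=\Tr/N$. Then $\Tr\chi(X\otimes Y)=\tau(XY^{\mathsf T})$. By \eqref{eq:fourier} and the Cauchy--Schwarz inequality, it suffices to prove $\sum_a\tau(\hat N_a^2)\le2\ln K$.

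Put $F_v=KN_v$, so that $\EE_vF_v=I$ and $F_v\le KI$. Consider the state $\sum_v2^{-d}\proj v\otimes F_v/N$, and call its second system $Q$. This system is maximally mixed. With entropies in nats,
\[
d\ln2-S(v|Q)=\EE_v\tau(F_v\ln F_v)\le\ln K .
\]
The marginal on $v_aQ$ has blocks $(I\pm\hat N_a)/(2N)$. Therefore
\[
\ln2-S(v_a|Q)=\frac12\sum_\pm\tau\big((I\pm\hat N_a)\ln(I\pm\hat N_a)\big)\ge\frac12\tau(\hat N_a^2),
\]
because $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$. Strong subadditivity gives $S(v|Q)\le\sum_aS(v_a|Q)$, and the claim follows.\hfill$\square$

\section{Proof of Propositions}
\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
The conditions \eqref{eq:pair} imply $(I_1-R_1)^++(I_2-R_2)^+\le bI(U;V)$. The first claim now follows from \eqref{eq:lip}.

For the second, concavity reduces the problem to $b\in\{0,1\}$. The case $b=0$ holds because $T\ge I(UV;C)\ge I(W;C)$. For $b=1$, put
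\[
w=S(W),\quad c=S(W|C),\quad m=\max\{S(U),S(V)\},\quad e_1=S(U|E_1),\quad e_2=S(V|E_2).
\]
Then \eqref{eq:sum} reads $R_i\ge w-e_i$, while $I_i\le m-e_i$. If $w\ge m$, the measurement itself is feasible and we are done.

Suppose $w<m$. We have $c\ge S(W|VC)=S(U|VC)\ge e_1$, and likewise $c\ge e_2$. Also $S(UV|C)\le c+\min\{S(U),S(V)\}$, so $T\ge m-c$. Use the measurement with probability $\mu=(w-c)/(m-c)\in[0,1)$, and the trivial measurement otherwise. Then
\[
\mu I_i\le\mu(m-c)+\mu(c-e_i)\le w-e_i\le R_i,\qquad\mu T\ge w-c=I(W;C).
\]
This proves the second claim.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}
\emph{Case 1.} For a product measurement on $n$ copies, $T=I(U;VC^n)+I(V;C^n)$. The first term is at most $I_1$, which is at most $nS(A)=n(a_1+e_{AB})$. The second is at most $I_2$. It is also at most $na_2$, since Charlie's part of the $AC$ pairs is independent of $V$ and his remaining systems, and these have entropy $na_2$. Hence
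\[
G\le\min\{R_1,a_1+e_{AB}\}+\min\{R_2,a_2\}.
\]
The minimum of this bound and its counterpart with the senders exchanged is the stated formula.

Conversely, if sender $i$ measures in the Schmidt bases the two factors shared with Charlie, then $I_i$ and $T$ both increase by $a_i$. This is so whether or not the other sender does the same, because the outcomes can be read from $C$. If both senders measure the $AB$ pair in its Schmidt basis, then $I_1$, $I_2$ and $T$ each increase by $e_{AB}$. Using these three options independently with suitable probabilities attains the formula on one copy.

\emph{Case 2.} Take a product measurement on $n$ copies. Let $x_{ij}$ be the letter of sender $i$ in copy $j$, and put $U_{ij}=(U_i,x_{i1},\dots,x_{i,j-1})$. The letters can be read from the reference, so
\[
I_i\ge I(U_i;x_{i1}\cdots x_{in})=\sum_jI(U_{ij};x_{ij}).
\]
The $U_i$ are independent, and $C^{j-1}$ can be prepared from the earlier letters. Thus
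\[
T=\sum_jI(U_1\cdots U_kC^{j-1};C_j)\le\sum_jI(U_{1j}\cdots U_{kj};C_j).
\]
For fixed $j$, each $U_{ij}$ is generated from $x_{ij}$ with private randomness. It is therefore the outcome of a diagonal POVM on one copy, for which $I(U_{ij};E_i)=I(U_{ij};x_{ij})$. Mixing these product measurements uniformly over $j$ shows that $G_n\le G_1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}
Let $X$ be the common bit and put $\varphi(u)=h(p*h^{-1}(u))$. This function is strictly increasing, and it is convex by Mrs.\ Gerber's lemma~\cite{WZ}. It is analytic on $(0,1)$ with $\varphi'(0+)=0$, so it is affine on no interval. Hence it is strictly convex.

By the rate-distortion theorem, there are quantizers of $X^n$ with at most $2^{nr}$ values whose mean Hamming distortion per letter $\delta_n$ tends to $h^{-1}(1-r)$. Let both senders apply the same quantizer, so that $U=V$. Then
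\[
T=S(U)+I(U;C^n)\ge n\big[2-h(\delta_n)-h(p*\delta_n)\big],
\]
and so $G\ge r+1-\varphi(1-r)$.

Now take a mixture attaining $G_n$, and let $Q$ be its index. Both $I(U;X^n|Q)$ and $I(V;X^n|Q)$ are at most $nr$. Given $(X^n,Q)$, the variables $U,V,C^n$ are independent. Therefore
\[
nG_n=I(U;X^n|Q)-I(U;X^n|VC^nQ)+n-S(C^n|VQ).
\]
Let $H_j$ be the entropy of $X_j$ given the realized values of $(X^{j-1},V,Q)$. Then $\frac1n\sum_j\EE H_j\ge1-r$, and
\[
S(C^n|VQ)\ge\sum_jS(C_j|X^{j-1}VQ)=\sum_j\EE\varphi(H_j)\ge n\varphi(1-r).
\]
Thus $G_n\le r+1-\varphi(1-r)$, which proves the formula for $G$.

Equality would require $I(U;X^n|Q)=nr$, $I(U;X^n|VC^nQ)=0$, and $H_j=1-r>0$ almost surely for every $j$. By the last condition, $X^n$ has full support given $(V,Q)$, and hence also given $(V,C^n,Q)$. The second condition then forces the law of $U$ given $(X^n,Q)$ not to depend on $X^n$. This contradicts the first condition, so $G_n<G$.\hfill$\square$

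\end{document}
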